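# A Short Proof of the Spectral Initialization Gap for Low-Rank ReLU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the truncated singular value decomposition (SVD) is a suboptimal way to approximate a ReLU layer on Gaussian inputs. This is the main theorem of Vodrahalli, Shivanna, Sathiamoorthy, Jain and Chi (2022). Our proof uses one planar integral and Pythagoras' theorem, and it gives the gap exactly. The theorem as printed is false for general weights, because one term lacks a factor of the column norm. We prove it as printed for unit columns, and with that factor restored for all weights. Their companion theorem, that an optimal approximation is spanned by singular vectors of the weights, fails even for unit columns, and our argument gives the correct characterization in its place. We also show that the problem is NP-hard at rank 1, and that it has an additive approximation scheme at every fixed rank.

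## 1 Introduction

The cost of training a deep network grows with the size of its weight matrices. One remedy is to store each matrix as a product of two thin factors, which raises the question of how to initialize those factors.

### 1.1 Initializing Factorized Layers

*Spectral initialization* (Khodak et al., 2021) draws a full matrix $W$ and keeps its truncated SVD. Vodrahalli et al. (2022), cited below as [V+], propose to approximate the function that the layer computes. Their theory has three parts:

- The *ReLU SVD theorem* (their Theorem 3.3) says that the best rank-$r$ approximation is found by choosing $r$ left singular vectors of $W$, projecting onto them, and rescaling the columns.
- The *gap theorem* (their Theorem 3.5), which they single out as the main result, bounds the excess error of the truncated SVD from below.
- The *spherical weights corollary* (their Corollary 3.7) evaluates that bound for random $W$.

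Their proof of the gap theorem is the only one we know. It goes through the ReLU SVD theorem, which rests on the Hermite expansion of the ReLU and an optimization over the three SVD factors of the unknown matrix.

### 1.2 Kernels and Subspace Approximation

The correlation between two ReLU neurons is the arc-cosine kernel of Cho and Saul (2009), and our derivation of it in polar coordinates is standard. We keep two ideas from [V+]: optimizing the length of each column separately, and comparing the truncated SVD with a rescaled copy of itself.

Once the lengths are optimized, a subspace approximation problem remains. Related problems are known to be NP-hard, including $L_1$ principal component analysis (McCoy and Tropp, 2011; Markopoulos et al., 2014) and robust subspace approximation (Clarkson and Woodruff, 2015). Our hardness proof borrows from the last of these the device of combining heavily weighted coordinate vectors with vectors that encode a graph. Our approximation scheme restricts to the top $O(r/\epsilon^2)$ singular vectors, following Feldman et al. (2013).

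### 1.3 Contributions

Two questions guide the paper:

1. *How little is needed to prove the gap theorem?*
2. *Which of the surrounding claims are true?*

We answer them with:

1. An exact formula for the gap (Theorem 2.6), obtained from one identity for a single neuron. The proof needs no Hermite polynomials, no power series, no parameterization of low-rank matrices, and no knowledge of the optimum.
2. A correct characterization of the optimum, from the same identity (Theorem 2.5).
3. The spherical weights bound from a second moment calculation, without Talagrand's inequality or the hypothesis $r\gg\log m$ (Corollary 2.7).
4. Counterexamples showing that **neither theorem of [V+] holds in full generality as printed** (Propositions 3.1 and 3.2).
5. A hardness theorem and an approximation scheme, which replace the claimed exact polynomial-time algorithm (Theorems 3.3 and 3.4).

### 1.4 Paper Outline

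Section 2 states the main results and matches them with those of [V+]. Section 3 treats the counterexamples and the complexity of the problem, and Section 4 concludes. Proofs are in Appendix A. The entire proof of the gap theorem is Appendix A.1.

## 2 Nonlinear Low-Rank Approximation

Let $1\le r<d\le m$. Let $W\in\mathbb R^{d\times m}$ have rank $d$, with columns $W_i$ of Euclidean norm $w_i$. A zero column is matched exactly by a zero column, so we assume every $w_i>0$. We write $\sigma(z)=\max(0,z)$ and $x\sim\mathcal N(0,I_d)$.

**Problem 2.1 (NLRA).** Minimize

$$\mathcal R(Y)=\sum_{i=1}^m\mathbb E\big[(\sigma(x^\top Y_i)-\sigma(x^\top W_i))^2\big]$$

over matrices $Y\in\mathbb R^{d\times m}$ of rank $r$. Denote the optimal value by $\mathrm{opt}$.

**Definition 2.2 (ReLU Kernel).** For $c\in[-1,1]$, let

$$\kappa(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi},\qquad h(c)=\kappa(c)^2 .$$

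In [V+], $\kappa$ is written $\sqrt h$.

**Definition 2.3 (Rescaled Projection).** Let $S\subset\mathbb R^d$ be an $r$-dimensional subspace with orthogonal projector $P_S$. Write

$$P_SW_i=w_i\,\rho_i(S)\,u_i,$$

where $\rho_i(S)\in[0,1]$ and $u_i\in S$ is a unit vector, chosen arbitrarily if $P_SW_i=0$. Thus $u_i^\top W_i=w_i\rho_i(S)$. Define a matrix $Y(S)$ and a score $F(S)$ by

$$Y(S)_i=w_i\,\kappa(\rho_i(S))\,u_i,\qquad F(S)=\sum_{i=1}^m w_i^2\,h(\rho_i(S)).$$

The following identity is our only tool. It is Pythagoras' theorem in Gaussian $L^2$, for the projection of a target neuron onto the line spanned by another neuron.

**Lemma 2.4 (One Neuron).** *Let $u$ be a unit vector, let $t\ge0$, and put $c=u^\top W_i/w_i$. Then*

$$2\,\mathbb E\big[(\sigma(t\,x^\top u)-\sigma(x^\top W_i))^2\big]=w_i^2\big(1-h(c)\big)+\big(t-w_i\kappa(c)\big)^2. \tag{1}$$

### 2.1 Characterizing the Optimum

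**Theorem 2.5 (ReLU SVD, Corrected).** *For every $r$-dimensional subspace $S$, the matrix $Y(S)$ has rank $r$ and minimizes $\mathcal R$ among all matrices with columns in $S$. The score $F$ has a maximizer $S^\star$ among all such subspaces, and*

$$\mathrm{opt}=\mathcal R(Y(S^\star))=\tfrac12\big(\|W\|_F^2-F(S^\star)\big).$$

To compare with [V+], fix an SVD $W=U\Sigma V^\top$, and call a subspace *singular* if it is spanned by $r$ columns of $U$. If $\Lambda\in\{0,1\}^d$ marks those columns and $V_i$ is column $i$ of $V^\top$, then

$$\rho_i(S)=\|\Sigma\,\mathrm{diag}(\Lambda)V_i\|\,/\,\|\Sigma V_i\|.$$

So their optimization over $\Lambda$ maximizes $F$ over singular subspaces only. Let $S_\sigma$ be such a maximizer.

The matrix they call $Y(\rho^*_\sigma)$ is our $Y(S_\sigma)$, with the column lengths $w_i\kappa(\rho_i)$ that their proofs use. Their printed formula gives the lengths $\kappa(w_i\rho_i)$, which are the same for unit columns.

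### 2.2 The Gap Between Frobenius Approximation and NLRA

Let $S_0$ be spanned by the top $r$ columns of $U$. The truncated SVD is $Y_{\mathrm{SVD}}=P_{S_0}W$. In this subsection, put $\rho_i=\rho_i(S_0)$.

**Theorem 2.6 (Suboptimality of the SVD).** *For every $r$-dimensional subspace $S$,*

$$\mathcal R(Y_{\mathrm{SVD}})-\mathcal R(Y(S))=\frac12\sum_{i=1}^m w_i^2\big(\kappa(\rho_i)-\rho_i\big)^2+\frac12\big(F(S)-F(S_0)\big). \tag{2}$$

*In particular, with $\odot$ denoting the entrywise product,*

$$\frac1d\Big(\mathcal R(Y_{\mathrm{SVD}})-\mathcal R(Y(S_\sigma))\Big)\ \ge\ \frac1{2d}\Big\|\,w\odot\big(\sqrt{h(\rho)}-\rho\big)\Big\|^2. \tag{3}$$

*The same bound holds with $\mathrm{opt}$ in place of $\mathcal R(Y(S_\sigma))$.*

*Sketch.* The columns of $Y_{\mathrm{SVD}}$ and $Y(S_0)$ have the same directions, so they pay the same first term in (1). Only $Y_{\mathrm{SVD}}$ pays the second.

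The bound printed in [V+] has $w\odot\sqrt{h(\rho)}-\rho$ inside the norm. For unit columns, which is the setting of both their growth-rate corollaries, that is exactly (3). For general columns the inner parentheses cannot be dropped (Proposition 3.1).

To see how the gap scales, put $g(z)=\kappa(z)-z$, and let $\Gamma=\mathcal R(Y_{\mathrm{SVD}})-\mathcal R(Y(S_\sigma))$.

**Corollary 2.7 (Spherical Weights).** *For every $W$,*

$$\Gamma\ge\tfrac12\|W\|_F^2\,g(\tau)^2,\qquad\text{where }\tau=\|Y_{\mathrm{SVD}}\|_F/\|W\|_F .$$

*Suppose further that the columns are independent and uniform on the unit sphere, that $m/d\to\infty$, and that $\sqrt{r/d}<2/\pi$. Then, with probability at least $1-\sqrt{d/m}$,*

$$\frac\Gamma d\ \ge\ (1-o(1))\,\frac m{2d}\left(\frac1\pi-\frac12\sqrt{\frac rd}\right)^2 .$$

Taking $m=d^{1+\delta}$ recovers the growth rate stated in [V+].

## 3 Limits of the Singular Vector Approach

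### 3.1 Two Counterexamples

Both of our changes to the printed theorems are needed.

**Proposition 3.1 (The Missing Factor).** *For any $W$, the printed lower bound $\frac1{2d}\|w\odot\sqrt{h(\rho)}-\rho\|^2$ fails for the weights $tW$ once $t>0$ is small enough. This is so whichever matrix the truncated SVD is compared with.*

**Proposition 3.2 (Singular Subspaces Can Be Suboptimal).** *Let $r=1$ and*

$$W=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.$$

*No matrix with columns in a singular subspace solves Problem 2.1. The same holds for all weights in a neighborhood of $W$.*

This example has unit columns and distinct singular values. The step that fails in [V+] is the assertion that the left singular vectors of $Y$ may be taken to be those of $W$.

### 3.2 The Complexity of NLRA

From the ReLU SVD theorem, [V+] deduce an exact polynomial-time algorithm for constant rank. Unless P = NP, no other algorithm can provide that guarantee.

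**Theorem 3.3 (Hardness at Rank 1).** *Given an integer matrix $W$ with polynomially bounded entries, it is NP-hard to find a rank-1 matrix $Y$ with $\mathcal R(Y)<\mathrm{opt}+1$.*

Tractability returns if the error is measured relative to $\|W\|_F^2$. Here we count operations on real numbers, and treat the SVD and the evaluation of $\kappa$ as primitives.

**Theorem 3.4 (Approximation at Fixed Rank).** *Let $0<\epsilon\le1$ and $k=\min(d,\lceil4r/\epsilon^2\rceil)$. A rank-$r$ matrix $Y$ with $\mathcal R(Y)\le\mathrm{opt}+\epsilon\|W\|_F^2$ can be found in $(1+4k/\epsilon)^{kr}\,\mathrm{poly}(d,m)$ operations.*

## 4 Conclusion

Projection shortens a neuron by a factor $\rho$, whereas the ReLU loss calls for the factor $\kappa(\rho)\ge\rho$. The lower bound in the gap theorem is exactly the cost of this mismatch, and rescaling the columns removes it. Choosing the best subspace is a separate and hard problem, which the gap theorem does not require us to solve.

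Two questions seem worth pursuing: 1) how well $\mathrm{opt}$ can be approximated in polynomial time when the rank grows, and 2) how much of the accuracy gain reported in [V+] comes from rescaling alone.

## A Proofs

### A.1 The Gap Theorem

**Proof of Lemma 2.4.** Let $u,v$ be unit vectors at angle $\theta\in[0,\pi]$. In polar coordinates on a plane containing them, $x^\top u=L\sin\varphi$ and $x^\top v=L\sin(\varphi-\theta)$. Here $\varphi$ is uniform on $[0,2\pi)$ and independent of the radius $L$, and $\mathbb E L^2=2$. Both sines are positive exactly when $\theta<\varphi<\pi$. Hence

$$2\,\mathbb E[\sigma(x^\top u)\sigma(x^\top v)]=\frac2\pi\int_\theta^\pi\sin\varphi\,\sin(\varphi-\theta)\,d\varphi=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=\kappa(u^\top v).$$

Since $\kappa(1)=1$ and $\sigma$ is positively homogeneous, the left side of (1) expands to $t^2-2tw_i\kappa(c)+w_i^2$. So does the right side. ∎

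**Proof of Theorem 2.6.** Sum (1) over the columns of $Y(S)$, for which $c=\rho_i(S)$ and $t=w_i\kappa(c)$:

$$2\,\mathcal R(Y(S))=\|W\|_F^2-F(S). \tag{4}$$

Sum it over the columns of $Y_{\mathrm{SVD}}$, for which $c=\rho_i$ and $t=w_i\rho_i$:

$$2\,\mathcal R(Y_{\mathrm{SVD}})=\|W\|_F^2-F(S_0)+\sum_i w_i^2\big(\kappa(\rho_i)-\rho_i\big)^2 .$$

Subtracting gives (2). Since $S_0$ is singular, $F(S_\sigma)\ge F(S_0)$, which gives (3).

Finally, the columns of $P_SW$ span $S$, and $\kappa>0$ on $[0,1]$. So $Y(S)$ has rank $r$, and therefore $\mathrm{opt}\le\mathcal R(Y(S_\sigma))$. ∎

### A.2 Remaining Proofs for Section 2

Differentiating Definition 2.2 gives

$$\kappa'(c)=1-\frac{\arccos c}{\pi}. \tag{5}$$

Thus $\kappa$ increases from $\kappa(-1)=0$, through $\kappa(0)=1/\pi$, to $\kappa(1)=1$. In particular, $h$ is increasing.

**Proof of Theorem 2.5.** Write a candidate for column $i$ as $tu$, with $t\ge0$ and $u\in S$ a unit vector. Then $c=u^\top P_SW_i/w_i\le\rho_i(S)$. So the right side of (1) is at least $w_i^2(1-h(\rho_i(S)))$, and $Y(S)_i$ attains this value. We saw above that $Y(S)$ has rank $r$.

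The score $F$ is a continuous function of $P_S$, and the rank-$r$ orthogonal projectors form a compact set, so $S^\star$ exists. Every rank-$r$ matrix has its columns in some $S$, so (4) finishes the proof. ∎

**Proof of Corollary 2.7.** By (5), $g'(z)=-\arccos(z)/\pi$. On $[0,1]$, the function $g$ is therefore convex, strictly decreasing and $\frac12$-Lipschitz, with $g(1)=0$. Its tangent at $0$ gives $g(z)\ge\frac1\pi-\frac z2$.

The weights $p_i=w_i^2/\|W\|_F^2$ sum to 1, and $\sum_ip_i\rho_i^2=\tau^2$, so $\sum_ip_i\rho_i\le\tau$. By Jensen's inequality,

$$\sum_ip_i\,g(\rho_i)^2\ \ge\ \Big(\sum_ip_i\,g(\rho_i)\Big)^2\ \ge\ g\Big(\sum_ip_i\rho_i\Big)^2\ \ge\ g(\tau)^2 .$$

With (3), this proves the first claim.

For spherical columns, $W$ has rank $d$ almost surely. Let

$$\Delta=\frac1m\sum_i\big(W_iW_i^\top-I/d\big).$$

The summands are independent and centered, and each has squared Frobenius norm $1-1/d$. Hence $\mathbb E\|\Delta\|_F^2\le1/m$. Put $\eta=\sqrt{d/m}$. By Markov's inequality, $d\|\Delta\|_F^2\le\eta$ with probability at least $1-\eta$. On this event,

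$$\tau^2=\frac rd+\operatorname{tr}(P_{S_0}\Delta)\le\frac rd+\sqrt r\,\|\Delta\|_F\le\Big(\sqrt{r/d}+\tfrac12\sqrt\eta\Big)^2 .$$

It follows that $g(\tau)\ge g(\sqrt{r/d})-\frac14\sqrt\eta$. Since $g(\sqrt{r/d})\ge g(2/\pi)>0$ and $\eta\to0$, we get $g(\tau)\ge(1-o(1))\,g(\sqrt{r/d})$. The tangent bound and $\|W\|_F^2=m$ give the second claim. ∎

### A.3 Proofs for Section 3

By (5), the derivative $h'=2\kappa\kappa'$ increases on $[0,1]$ from $h'(0)=1/\pi$ to $h'(1)=2$. For a unit vector $u$, we write $F(u)$ for the score of the line it spans.

**Proof of Proposition 3.1.** Replacing $W$ by $tW$ leaves $\rho\ne0$ unchanged and multiplies $w$ by $t$. As $t\to0$, the printed bound therefore tends to $\|\rho\|^2/(2d)>0$. The normalized gap is at most $\mathcal R(Y_{\mathrm{SVD}})/d$, which is proportional to $t^2$. ∎

**Proof of Proposition 3.2.** Since $WW^\top=\mathrm{diag}(2,1)$, the singular subspaces are the two coordinate axes. Their scores are

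$$F(e_1)=2+\pi^{-2}>1+2\pi^{-2}=F(e_2).$$

For $0\le\theta\le\pi/2$, the line through $(\cos\theta,\sin\theta)$ has score $2h(\cos\theta)+h(\sin\theta)$. The right derivative of this expression at $\theta=0$ is $h'(0)=1/\pi>0$. So some line scores strictly more than both axes, and Theorem 2.5 gives the claim.

The singular values are distinct, so the singular subspaces vary continuously near $W$. The strict inequalities therefore persist in a neighborhood. ∎

**Proof of Theorem 3.3.** We reduce from finding a maximum cut in an unweighted graph, which is NP-hard (Garey et al., 1976). Let the graph have $n\ge1$ edges and $d\ge400$ vertices, adding isolated vertices if necessary. Put $a=d^{-1/2}$ and $M=4nd$. Give $W$ a column $Me_j$ for each vertex $j$, and a column $e_j-e_l$ for each edge $jl$. For a unit vector $u$ with coordinates $u_j$,

$$F(u)=M^2\sum_jh(|u_j|)+2\sum_{\text{edges }jl}h\big(|u_j-u_l|/\sqrt2\big).$$

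*Sign vectors encode cuts.* For $s\in\{\pm1\}^d$ we have $F(as)=C+\gamma\,\mathrm{cut}(s)$. Here $C$ does not depend on $s$, and

$$\gamma=2\big(h(\sqrt2\,a)-h(0)\big)\ge 2\sqrt2\,a/\pi>3a/4 .$$

*A Taylor bound.* Let $t\in[0,1]$, $\lambda\in[0,1)$ and $z=a+\lambda(t-a)$. Then $1-z^2\ge1-z\ge(1-\lambda)/2$, so

$$h''(z)=2\kappa'(z)^2+\frac{2\kappa(z)}{\pi\sqrt{1-z^2}}\le2+(1-\lambda)^{-1/2}.$$

Since $\int_0^1(1-\lambda)\big(2+(1-\lambda)^{-1/2}\big)\,d\lambda=5/3<2$, Taylor's formula gives

$$h(t)\le h(a)+h'(a)(t-a)+2(t-a)^2. \tag{6}$$

*Rounding loses little.* Given a unit vector $u$, let $s$ be its sign vector, with $\mathrm{sign}(0)=1$. Put $D=\|u-as\|$. Then

$$D^2=\sum_j(|u_j|-a)^2=-2a\sum_j(|u_j|-a).$$

Sum (6) over $t=|u_j|$ and use $h'(a)/(2a)\ge10/\pi>3$. This gives $\sum_jh(|u_j|)\le d\,h(a)-D^2$. Since $h$ is 2-Lipschitz, each edge contributes at most $4D$ more to $F(u)$ than to $F(as)$. Therefore

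$$F(u)-F(as)\le4nD-M^2D^2\le4n^2/M^2\le a/4 .$$

*Recovering the cut.* Suppose $Y$ has rank 1 and $\mathcal R(Y)<\mathrm{opt}+a/4$. Let the unit vector $u$ span its columns. By Theorem 2.5 and (4), $F(u)>F(S^\star)-a/2$, so $F(as)>F(S^\star)-3a/4$. Since $\gamma>3a/4$, no cut is larger than that of $s$. The vector $s$ can be read from a nonzero column of $Y$.

Finally, multiplying $W$ and $Y$ by $2d$ multiplies all losses by $4d^2$. An error below 1 for the integer matrix $2dW$ thus corresponds to an error below $1/(4d^2)\le a/4$ for $W$. ∎

**Proof of Theorem 3.4.** Let $U_k$ hold the top $k$ left singular vectors of $W$. Enumerate the $k\times r$ matrices $B$ whose entries are multiples of $\epsilon/(2k)$ in $[-1,1]$. There are at most $(1+4k/\epsilon)^{kr}$ of them. For each, choose an $r$-dimensional subspace $S_B$ containing the range of $U_kB$. Return $Y(S_B)$ for the subspace of highest score.

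To analyze this, let the columns of $A$ be an orthonormal basis of $S^\star$. Let $B$ be the result of rounding $(1-\epsilon/4)\,U_k^\top A$ to the grid. The rounding error has Frobenius norm at most $\sqrt{kr}\,\epsilon/(4k)\le\epsilon/4$. Hence $\|B\|_{\mathrm{op}}\le1$ and $\|U_k^\top A-B\|_{\mathrm{op}}\le\epsilon/2$. With $E=A-U_kB$,

$$\|E^\top W\|_F\le\sqrt r\,\|(I-U_kU_k^\top)W\|_{\mathrm{op}}+\tfrac\epsilon2\|W\|_F\le\epsilon\|W\|_F .$$

The last step holds because the operator norm is zero if $k=d$, and is at most $\|W\|_F/\sqrt k$ otherwise.

The matrix $U_kB$ has operator norm at most 1 and range inside $S_B$, so

$$w_i\rho_i(S^\star)=\|A^\top W_i\|\le w_i\rho_i(S_B)+\|E^\top W_i\|.$$

Since $h$ is increasing and 2-Lipschitz, Cauchy–Schwarz gives

$$F(S^\star)-F(S_B)\le2\sum_iw_i\|E^\top W_i\|\le2\epsilon\|W\|_F^2 .$$

By (4), $\mathcal R(Y(S_B))\le\mathrm{opt}+\epsilon\|W\|_F^2$. ∎
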